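# The Best Revenue Guarantee of a Convex Loss for Contextual Pricing with Transaction Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who observes past prices and purchase decisions, but no valuations, can fit a contextual pricing policy by minimizing a convex loss. For valuations with a log-concave survival function, Biggs (2022) showed that a hinge loss earns a fraction 0.7715 of the optimal revenue, and that a quantile loss using only purchases earns 0.749. We show that the best guarantee over all convex losses lies between 0.814 and 0.815. An explicit weighted quantile loss, which needs only purchase records, guarantees 0.814. No convex loss guarantees 0.815, even if it also uses the records of customers who did not buy.

## 1. Introduction

Transaction data show whether each customer accepted one posted price. Revenue estimates built from such data are not concave in the parameters of a pricing policy, so they are hard to maximize. Biggs (2022) proposed minimizing a convex surrogate instead, and measured a surrogate by the worst-case fraction of optimal revenue that its minimizer earns.

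His main theorem gives 0.7715 for a hinge loss, and his matching examples show that neither of his two families of losses can exceed 0.78. This leaves open how much of the lost revenue is due to those particular losses and how much to convexity itself. We answer this question to within 0.001.

## 2. Contributions

- **A stronger revenue guarantee.** Under the assumptions of Biggs (2022), a *tilted quantile loss* earns more than 0.814 of the optimal revenue (Theorem 1). It uses only purchases, so it improves both of his bounds.
- **A nearly matching limit.** No convex loss guarantees 0.815 (Theorem 2). The loss need not be smooth or scale invariant, and it may depend on the historical pricing policy in any way.

The proofs reduce both constants to short lists of values of elementary and incomplete gamma functions, which we display.

## 3. Other related literature

Mohri and Muñoz Medina (2014) showed that no nontrivial convex loss recovers the optimal price for every distribution. Ye et al. (2018) and Chen et al. (2023) proposed other objectives for transaction data.

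The guarantees quoted above are from the preprint of Biggs (2022). Its 2026 journal version also computes an upper bound, by alternately optimizing a loss and generating adversarial distributions. We have not been able to compare with the value of that bound. By Theorem 1, no upper bound valid for all convex losses can be below 0.814.

Tang, Tao and Wang (2026) study the same distributions and the same ratio for prices that are concave functionals of the valuation distribution. They obtain 0.774 from an $L^\eta$ norm and 0.787 from a superquantile. They place the best monotone concave rule between 0.791 and 0.796, and show that no concave rule exceeds 0.801. Our rule passes all of these values.

Allouah, Bahamou and Besbes (2023) obtain 0.8523 when the median valuation is known. A convex loss recovers the median from valuation samples. Theorem 2 shows that no convex loss reaches this ratio from posted-price data.

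Truncated and shifted exponentials appear as worst cases in these last two papers and in Biggs (2022). We use the same families, with a reduction adapted to our rule. Reducing a robust problem to scale-free rules is an idea used by Allouah and Besbes (2020) for auctions. Our way of doing so, by averaging near a critical exponent, is modeled on Patterson (1976).

## 4. Model

A customer has features $X$ and an unobserved valuation $V>0$. Given $X$, the historical price $P$ is independent of $V$ and has a known density $\phi(p\mid X)>0$ on $(0,\infty)$. The seller observes $X$, $P$ and $Y=\mathbf 1\{P\le V\}$.

We condition on $X$ throughout. The survival function $S(p)=\mathbb P(V\ge p)$ is log-concave, which allows point masses. The revenue $\mathcal R(p)=pS(p)$ is then unimodal, with maximizer $p^*$.

### 4.1 Convex relaxations

A *convex loss* is a measurable real function $L(\pi,Y,P)$ that is convex in the price $\pi>0$, with $\mathbb E|L(\pi,Y,P)|<\infty$ for every $\pi>0$ and every log-concave $S$. It may depend on $X$ and $\phi$, but not on $S$.

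The loss *guarantees* $\Gamma$ if, for every log-concave $S$, the expected loss has a minimizer and every minimizer $\pi$ satisfies $\mathcal R(\pi)\ge\Gamma\,\mathcal R(p^*)$. As in Biggs (2022), this concerns the expected loss, with no restriction on the policy class.

## 5. Tilted quantile pricing loss function

**Definition 1.** For $0<k\le1$, $0<b\le1$ and $c>0$, the tilted quantile pricing loss is
$$L^t(\pi,Y,P)=\frac{Y\,P^{k-1}}{\phi(P\mid X)}\Big[(P-b\pi)^++c\,(b\pi-P)^+\Big].$$

### 5.1 Comparison with Biggs (2022)

Taking $k=b=1$ gives his quantile loss, up to a constant factor. We make two changes. The weight $P^{k-1}$ reduces the influence of a long upper tail, which would pull the price too high. The factor $b$ separates the quantile that is fitted from the price that is charged.

### 5.2 Characterization of the pricing policy

**Lemma 1.** The expected tilted quantile loss has a unique minimizer $p_t$, determined by
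$$\int_{bp_t}^\infty p^{k-1}S(p)\,dp=c\int_0^{bp_t}p^{k-1}S(p)\,dp .$$

*Proof.* The expected loss is $\int_0^\infty p^{k-1}S(p)[(p-b\pi)^++c(b\pi-p)^+]\,dp$. It is finite because $S$ decays at least exponentially. Its derivative is
$$b\Big[c\int_0^{b\pi}p^{k-1}S(p)\,dp-\int_{b\pi}^\infty p^{k-1}S(p)\,dp\Big].$$
This is continuous, negative at $0$, and strictly increasing while $S(b\pi)>0$. It is positive as $b\pi$ approaches the upper end of the support, and remains so beyond it. ∎

### 5.3 Expected revenue bounds

From now on the parameters of the loss are
$$k=0.1,\qquad b=0.89,\qquad c=0.03192 .$$

**Theorem 1.** For every log-concave $S$,
$$\frac{\mathcal R(p_t)}{\mathcal R(p^*)}>0.814 .$$

Rescale prices so that $p_t=1$. Lemma 1 then says that $Q(S)=c$, where
$$Q(S)=\frac{\int_b^\infty t^{k-1}S(t)\,dt}{\int_0^b t^{k-1}S(t)\,dt}.$$
Put $\rho=-\ln0.814=0.20579\ldots$, and define the truncated and shifted exponential survival functions
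$$G_{\mu,B}(t)=e^{-\mu t}\,\mathbf 1\{t\le B\},\qquad H_{a,\lambda}(t)=e^{-\lambda(t-a)^+}.$$

The next two lemmas treat a price that is too low.

**Lemma 2.** If $p^*>1$ and $\mathcal R(1)\le e^{-\rho}\mathcal R(p^*)$, then $Q(S)\ge Q(G_{\mu,B})$ for some $\mu,B$ with
$$\mu\ge0,\qquad B>1,\qquad \ln B-\mu(B-1)\ge\rho. \tag{1}$$

**Lemma 3.** Condition (1) implies $Q(G_{\mu,B})>c$.

The following two treat a price that is too high.

**Lemma 4.** Suppose $p^*<1$, $\mathcal R(1)\le e^{-\rho}\mathcal R(p^*)$, and $S(t)>0$ for some $t>1$. Then $Q(S)\le Q(H_{a,\lambda})$ for some $a,\lambda$ with
$$0<a<1,\qquad \lambda a\ge1,\qquad \lambda(1-a)+\ln a\ge\rho. \tag{2}$$

**Lemma 5.** Condition (2) implies $Q(H_{a,\lambda})<c$.

The four proofs are in Appendix A.

*Proof of Theorem 1.* If $S$ vanished on $(1,\infty)$, comparing $S$ with $S(b)$ would give $Q(S)\le b^{-k}-1<0.012<c$. So $S(t)>0$ for some $t>1$.

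Suppose $\mathcal R(1)\le0.814\,\mathcal R(p^*)$. If $p^*>1$, Lemmas 2 and 3 give $Q(S)>c$. If $p^*<1$, Lemmas 4 and 5 give $Q(S)<c$. Both contradict $Q(S)=c$. ∎

## 6. Tightness of bounds

**Theorem 2.** Whatever the historical pricing policy, no convex loss guarantees $0.815$.

The proof first shows that the derivative of a successful loss can be averaged over price scales until it is homogeneous of some degree $k$. It then excludes every degree. Here and in the corresponding proofs, $k$ is a variable.

Let $V_H$ have survival function $H=H_{a,\lambda}$ with $a=0.81$ and $\lambda=2.186$. Let $V_G$ have survival function $G=G_{\mu,B}$, with parameters from a row of Table 1.

**Table 1.**

| Row | Degrees $k$ | $\mu$ | $B$ |
|---|---|---|---|
| 1 | $(-1,\,0.6]$ | 0.195 | 1.3013 |
| 2 | $[0.6,\,1]$ | 0.233 | 1.323 |
| 3 | $[1,\,1.5]$ | 0.275 | 1.352 |
| 4 | $[1.5,\,\infty)$ | 0.32 | 1.391 |

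The optimal prices are $a$ and $B$. Both $\lambda(1-a)+\ln a$ and $\ln B-\mu(B-1)$ exceed $0.2046>-\ln0.815$. So the price 1 earns less than 0.815 of the optimum in each case: it is too high for $V_H$ and too low for $V_G$.

Define
$$\omega_k(r)=r^{-k-1}\left(\frac{\mathbb E[V_H^k;\,V_H>r]}{\mathbb EV_H^k}-\frac{\mathbb E[V_G^k;\,V_G>r]}{\mathbb EV_G^k}\right).$$
We say that a row *excludes* $k$ if
$$\int_0^x\omega_k>0\quad\text{and}\quad\int_x^\infty\omega_k>0\qquad\text{for every }x>0. \tag{3}$$
The two inequalities correspond to curvature of the loss on no-purchase records and on purchase records, respectively.

**Lemma 6.** If a convex loss guarantees $0.815$, then some $k>-1$ is excluded by no row.

**Lemma 7.** Each row of Table 1 excludes every $k$ in its interval.

The intervals cover $(-1,\infty)$, so Theorem 2 follows. Both lemmas are proved in Appendix A.

## 7. Linear policies

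For $\pi(X)=\langle\theta,X\rangle$, minimizing the empirical tilted quantile loss is a weighted quantile regression (Koenker and Bassett 1978), and hence a linear program.

Suppose $V=\langle\theta_0,X\rangle Z$, where $\langle\theta_0,X\rangle>0$ and $Z$ is independent of $X$ with a log-concave survival function. By Lemma 1, $p_t$ is then linear in $X$, so the linear policy with the least expected loss attains the bound of Theorem 1.

We make no finite-sample claim. The weights are large at small prices and can have infinite variance.

## 8. Conclusion

The best revenue guarantee of a convex loss on posted-price data lies in $[0.814,\,0.815]$. A reweighted quantile regression on purchases reaches the lower end. Records of customers who did not buy can therefore add at most 0.001 to the worst-case guarantee. We have not determined whether the tilted quantile family contains an exactly optimal loss.

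## Appendix A. Proofs

For $k>-1$ write $M_k(V)=(\mathbb EV^k)^{1/k}$, with $M_0(V)=e^{\mathbb E\ln V}$. This is nondecreasing in $k$. Define
$$f_k(z)=\int_1^\infty s^{k-1}e^{-z(s-1)}ds,\qquad e_k(z)=\int_0^1s^{k-1}(1-e^{-zs})\,ds,\qquad n_k(z)=\frac{\int_0^1s^ke^{-zs}ds}{1-ke_k(z)}.$$

Let $V_H$ and $V_G$ have survival functions $H_{a,\lambda}$ and $G_{\mu,B}$, with any parameters. Integration by parts gives $\mathbb EV_H^k=a^k(1+kf_k(\lambda a))$ and, for $x\le B$, $\mathbb E(V_G\wedge x)^k=x^k(1-ke_k(\mu x))$. Hence
$$\ln M_k(V_G\wedge x)=\ln x-\int_0^{\mu x}n_k(z)\,dz. \tag{4}$$

Values of $f_k$ follow from $zf_{k+1}=1+kf_k$ and Legendre's continued fraction
$$\frac1{f_k(z)}=z+1-k-\cfrac{1\,(1-k)}{z+3-k-\cfrac{2\,(2-k)}{z+5-k-\cdots}}.$$
Displayed function values are accurate to one unit in the last digit.

We also use two properties of $Q$. It is unchanged when $S$ is multiplied by a positive constant. It does not decrease when $S$ is multiplied by a positive nondecreasing function, as one sees by comparing that function with its value at $b$.

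### Proof of Lemma 2

Put $B=p^*$. Choose $\mu\ge0$ so that $\ell(t)=S(b)e^{-\mu(t-b)}$ equals $S$ at $B$. By log-concavity, $S\le\ell$ on $[0,b]$ and $S\ge\ell$ on $[b,B]$. Hence $Q(S)\ge Q(G_{\mu,B})$. Also $\ell(1)\le S(1)\le e^{-\rho}B\ell(B)$, which gives (1). ∎

### Proof of Lemma 3

Write $n=n_{0.1}$. By (4) and (1),
$$10\ln(1+Q)=\ln\frac Bb-\int_{\mu b}^{\mu B}n\ \ge\ \rho-\ln b+\mu(J-0.11),\qquad J=\int_b^B\big(1-n(\mu t)\big)\,dt. \tag{5}$$
By Lemma 8 in Appendix B, $n$ is decreasing and at most $10/11$. So $J$ increases with both $\mu$ and $B$.

We claim that $B\ge1.205+\mu/2$. Otherwise, put $\delta=B-1.3$ and bound $\ln B$ by its tangent at $1.3$. Then (1) gives the contradiction
$$\rho\le\ln1.3+\frac{\delta}{1.3}-2(0.095+\delta)(0.3+\delta)\le0.20537+0.021|\delta|-2\delta^2<0.2055 .$$

For $0\le z\le0.6$, the alternating Taylor bounds for the exponential give
$$n(z)\le\frac{\frac{10}{11}-\frac{10}{21}z+\frac5{31}z^2}{1-\frac z{11}+0.02z^2}\le\frac{10}{11}-0.393z+0.12z^2 .$$
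For the second inequality, clearing the denominator leaves a difference of at least $0.012z^2-0.019z^3\ge0$.

Let $\mu\le0.4$ and $B_0=1.205+\mu/2$, so that $\mu B_0<0.6$. Then
$$\begin{aligned}J&\ge\frac{B_0-b}{11}+0.1965\,\mu(B_0^2-b^2)-0.04\,\mu^2(B_0^3-b^3)\\&\ge0.0286+0.175\mu+0.194\mu^2-0.038\mu^3-0.037\mu^4-0.005\mu^5\\&\ge0.0286+0.175\mu+0.17\mu^2\ \ge\ 0.023+0.236\mu .\end{aligned}$$
Therefore $\mu(J-0.11)\ge-0.087^2/0.944>-0.00802$. For $\mu\ge0.4$, monotonicity of $J$ gives $J>0.11$, so the same bound holds.

Now (5) yields $10\ln(1+Q)>0.3143$, whereas $10\ln(1+c)=0.31421$. ∎

### Proof of Lemma 4

Replace $S$ by $\min\{S,S(p^*)\}$. This preserves log-concavity, the optimal price, and the revenues at $p^*$ and 1. It does not decrease $Q$.

Let $-\lambda$ be a supergradient of $\ln S$ at 1, and put $\ell(t)=S(1)e^{-\lambda(t-1)}$, so that $\ell\ge S$. The function $t\ell(t)$ is at least $\mathcal R(p^*)$ at $p^*$ and smaller than $\mathcal R(p^*)$ at 1. Let $a$ be the last point of $[p^*,1)$ where it equals $\mathcal R(p^*)$.

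The derivative of $t\ell(t)$ at $a$ is nonpositive, so $\lambda a\ge1$. Also $\ell(1)\le e^{-\rho}a\ell(a)$. This proves (2).

Put $\tilde S=\ell(a)H_{a,\lambda}$, $\sigma=a/p^*$ and $\tau=\max\{1,\min\{\sigma,a/b\}\}$. We compare the two integrals in $Q$ separately.

*Numerator.* For $t\ge a$ we have $S\le\ell=\tilde S$. For $b\le t<a$,
$$S(t)\le\min\{S(p^*),\ \mathcal R(p^*)/b\}=\tau\tilde S(t).$$
So $S\le\tau\tilde S$ on $[b,\infty)$.

*Denominator.* On $[0,1]$ the slope of $\ln S$ is at least $-\lambda$. Hence
$$S(t)\ge S(p^*)e^{-\lambda(t-p^*)^+}\ge S(p^*)e^{-\sigma\lambda(t-p^*)^+}=\sigma\tilde S(\sigma t).$$
Since $k\le1$ and $\tau\le\sigma$,
$$\int_0^bt^{k-1}S\ \ge\ \sigma^{1-k}\int_0^{\sigma b}t^{k-1}\tilde S\ \ge\ \tau^{1-k}\int_0^{\tau b}t^{k-1}\tilde S\ =\ \tau\int_0^bt^{k-1}\tilde S .$$
The equality holds because either $\tau=1$ or $\tilde S$ is constant on $[0,\tau b]$.

Thus $Q(S)\le Q(\tilde S)=Q(H_{a,\lambda})$. ∎

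### Proof of Lemma 5

Lowering $\lambda$ with $a$ fixed does not decrease $Q$. We may therefore take $\lambda=\max\{\lambda(a),1/a\}$, where $\lambda(a)=(\rho-\ln a)/(1-a)$. Write $u=\lambda a$.

*Case $a\ge b$.* Here $a\lambda(a)\ge a+\rho a/(1-a)>2.55$, so $\lambda=\lambda(a)$. If $E$ is a standard exponential variable, then
$$1+Q=b^{-k}\,\mathbb E\big(a+E/\lambda(a)\big)^k.$$
Its derivative in $a$ has the sign of
$$\mathbb E\big[(1+E/u)^{-0.9}(1-\kappa E)\big],\qquad \kappa=\frac{\lambda'(a)}{\lambda(a)^2}=\frac{1-1/u}{\rho-\ln a}>1.88 .$$
Since $e^{-0.9E/u}\le(1+E/u)^{-0.9}\le1$, this expectation is at most $1-\kappa(1+0.9/u)^{-2}<0$. So the largest value of $Q$ occurs at $a=b$, which the next case covers.

*Case $a\le b$.* Now $1\le u\le1+\rho b/(1-b)<2.7$. Condition (2) says $\lambda\ge\Lambda(u)$, where $\Lambda>u$ solves $\Lambda-\ln\Lambda=\rho+u-\ln u$. Differentiating gives
$$\Lambda'=\frac{1-1/u}{1-1/\Lambda}\in[0,1),\qquad (1-1/\Lambda)\Lambda''=u^{-2}-(\Lambda'/\Lambda)^2>0 .$$
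So $\Lambda$ is convex. Its tangents at the points $(a\lambda(a),\lambda(a))$ for $a=0.78,\ 0.81,\ 0.84$ give
$$\Lambda(u)\ge\max\{0.8808+0.7351u,\ \ 0.7658+0.8032u,\ \ 0.6564+0.8615u\}.$$

Hence $\Lambda$ lies above the polygonal line through the four points $(u,\lambda)$ in the table below. Lowering $\lambda$ with $u$ fixed scales valuations up, which raises $Q$. It is therefore enough to bound $Q$ on this line.

Put $y=b\lambda-u$. For either sign of $y$, the numerator of $Q$ is at most $b^ke^{-y}f_{0.1}(b\lambda)$. Since $1-H_{a,\lambda}(t)\le\lambda(t-a)^+$, the denominator is at least $b^k(10-y^2/(2u))$. Thus
$$-\ln(10Q)\ge\Phi(u,\lambda):=y-\ln f_{0.1}(b\lambda)+\ln\Big(1-\frac{y^2}{20u}\Big).$$

The function $\Phi$ is concave, because $f_{0.1}$ is log-convex and $y^2/u$ is convex. Its minimum on the line is therefore at a vertex.

| $u$ | $\lambda$ | $1/f_{0.1}(b\lambda)$ | $\Phi$ |
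|---|---|---|---|
| 1 | 1.6159 | 2.0861 | 1.1638 |
| 1.69 | 2.1231 | 2.5701 | 1.1423 |
| 1.88 | 2.2758 | 2.7141 | 1.1434 |
| 2.7 | 2.9824 | 3.3731 | 1.1701 |

All four values exceed $-\ln(10c)=1.14194$. ∎

### Proof of Lemma 6

Let $\mathcal K$ be the cone of functions on $(0,\infty)$ that are the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing function.

**Step 1: signs of the derivative.** With $\partial$ denoting the right derivative in $\pi$, put
$$g_0(\pi,v)=\int_0^v\partial L(\pi,1,p)\,\phi(p)\,dp+\int_v^\infty\partial L(\pi,0,p)\,\phi(p)\,dp .$$
By convexity, $\partial L$ lies between integrable difference quotients. So the expected loss has right derivative $\mathbb Eg_0(\pi,V)$. Convexity also gives $g_0(\pi',\cdot)-g_0(\pi,\cdot)\in\mathcal K$ for $\pi'\ge\pi$.

We use two groups of distributions.

- Group I consists of $V_H$, the exponential with mean $1/2$, and point masses below 1. For these, every price at least 1 earns less than 0.815 of the optimum.
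- Group II consists of the four $V_G$, the uniform distribution on $[0,4]$, and point masses at 2 or above. There is one $\sigma>1$ such that, for all of these, every price at most $\sigma$ earns less than 0.815 of the optimum.

Define
$$g(\pi,v)=\int_\pi^{\sigma\pi}g_0(r,v)\,\frac{dr}r,\qquad m(\pi,v)=g_0(\sigma\pi,v)-g_0(\pi,v).$$
Then $\pi\,\partial_\pi g=m$ almost everywhere. Both $m(\pi,\cdot)$ and the increments of $g$ in $\pi$ belong to $\mathcal K$.

Applying the guarantee to $\pi V$ gives, for every $\pi>0$,
$$\mathbb Eg(\pi,\pi V)>0\ \text{ in Group I},\qquad \mathbb Eg(\pi,\pi V)<0\ \text{ in Group II}. \tag{6}$$
In particular, $g(\pi,v)>0$ for $v<\pi$ and $g(\pi,v)<0$ for $v\ge2\pi$.

**Step 2: nearby scales are comparable.** Let $A(\pi)=\int_0^\infty g^+(\pi,v)\,dv$. It is positive and nondecreasing. It is finite because $g(\pi,\cdot)$ is integrable on $[0,4\pi]$ and negative beyond. Put $q(\pi)=A(\pi)/\pi$.

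The uniform case of (6), at the price $2\pi$, gives
$$A(2\pi)\le\int_{2\pi}^{8\pi}g^-(2\pi,v)\,dv\le-\int_{2\pi}^{8\pi}g(\pi,v)\,dv. \tag{7}$$
The exponential case gives $\int_0^{M\pi}g^-(\pi,v)\,dv\le e^{2M}A(\pi)$ for every $M>0$. Together these imply $A(2\pi)\le e^{16}A(\pi)$.

We claim that for each $M\ge1$ there is a constant $C_M$, independent of $\pi$, such that
$$|g(r,v)|+m(r,v)\le C_M\,q(\pi)\qquad\text{for }r,v\in[\pi/M,\,M\pi]. \tag{8}$$
Let $D=g(2M\pi,\cdot)-g(\pi/(2M),\cdot)\in\mathcal K$. The signs in Step 1 give $|g(r,v)|\le D(v)$. Bounding each monotone part of $D$ by its average on one side of $v$ gives
$$D(v)\le\frac1v\int_0^{2v}D\le\frac M\pi\Big[A(2M\pi)+e^{8M^2}A\big(\pi/(2M)\big)\Big].$$
The doubling bound on $A$ now proves the claim for $g$. The claim for $m$ follows from $m(r,v)\ln\sigma\le g(\sigma r,v)-g(r/\sigma,v)$.

**Step 3: averaging over scales.** Put
$$Z(s,N)=\int_1^N\pi^{-s-1}q(\pi)\,d\pi,\qquad k=\inf\{s:Z(s,\infty)<\infty\}.$$
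Monotonicity and doubling of $A$ give $-1\le k<\infty$.

For $s<k$ we have $Z(s,N)\to\infty$ and $Z(s,N)\le N^{2(k-s)}Z(2k-s,\infty)$. Hence the logarithmic derivative
$$\frac{\partial\ln Z}{\partial\ln N}=\frac{N^{-s}q(N)}{Z(s,N)}$$
has lower limit at most $2(k-s)$ as $N\to\infty$. We can therefore choose $s_i\uparrow k$ and $N_i$ so that $Z_i=Z(s_i,N_i)\to\infty$ and $N_i^{-s_i}q(N_i)/Z_i\to0$.

Define
$$h_i(t)=\frac1{Z_i}\int_1^{N_i}\pi^{-s_i-1}g(\pi,\pi t)\,d\pi,$$
and define $m_i\in\mathcal K$ from $m$ in the same way. By (8), these functions are uniformly bounded on compact subsets of $(0,\infty)$.

Multiply the identity $g(v/t,v)=g(v,v)-\int_1^tm(v/r,v)\,dr/r$ by $v^{-s_i-1}/Z_i$ and integrate over $v\in[1,N_i]$. Substitute $v=\pi t$ on the left and $v=\pi r$ in the last term. By (8), moving the limits of integration back to $[1,N_i]$ costs $O\big((q(1)+N_i^{-s_i}q(N_i))/Z_i\big)=o(1)$. So, for each fixed $t$,
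$$t^{-s_i}h_i(t)=h_i(1)-\int_1^tr^{-s_i-1}m_i(r)\,dr+o(1).$$

Apply Helly's selection theorem to the two monotone parts of $m_i$. Along a subsequence, $m_i\to m_\infty\in\mathcal K$ pointwise and $h_i(1)\to C$. Then $h_i$ converges pointwise to
$$h(t)=t^k\Big(C-\int_1^tr^{-k-1}m_\infty(r)\,dr\Big). \tag{9}$$

By Step 1 and (7),
$$h\ge0\text{ on }(0,1),\qquad h\le0\text{ on }[2,\infty),\qquad \int_2^8h\le-1 .$$
No multiple of $t^k$ has these properties, so $m_\infty$ is not zero almost everywhere.

For $M\ge2$, the inequalities (6) remain true when we discard the events $V_H>M$ and $V_G<1/M$. Bounded convergence then gives
$$\mathbb E[h(V_H);V_H\le M]\ge0\ge\mathbb E[h(V_G);V_G\ge1/M].$$
Letting $M\to\infty$, monotone convergence shows that $h$ is integrable under these laws and that, for all four rows,
$$\mathbb Eh(V_H)\ge0\ge\mathbb Eh(V_G). \tag{10}$$

**Step 4: the degree is not excluded.** Suppose $k=-1$. Then $t\,h(t)$ is nonincreasing, and it is nonnegative on $(0,1)$. The density of $V_G$ is bounded below near 0, so integrability forces $h=0$ on $(0,1)$. Then $h\le0$ everywhere and $\mathbb Eh(V_H)<0$, contrary to (10). Hence $k>-1$.

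Apply Tonelli's theorem to (9), separately on each side of 1. It gives the absolutely convergent identity
$$\int_0^\infty m_\infty\,\omega_k=\frac{\mathbb Eh(V_G)}{\mathbb EV_G^k}-\frac{\mathbb Eh(V_H)}{\mathbb EV_H^k}\le0 .$$
Each monotone part of $m_\infty$ is the integral of the indicators of its superlevel sets. Up to endpoints, each nonempty such set is $(0,x)$, $(x,\infty)$ or $(0,\infty)$. So (3) would make the left side strictly positive. No row excludes $k$. ∎

### Proof of Lemma 7

Fix a row and a degree $k$ in its interval. Put $\gamma=\mathbb EV_H^k/\mathbb EV_G^k$. By Fubini's theorem, the two integrals in (3), multiplied by $x^k\,\mathbb EV_H^k$, are
$$I_0(x)=\int_0^xt^{k-1}\big[\gamma(1-G)-(1-H)\big]dt,\qquad I_1(x)=\int_x^\infty t^{k-1}\big[H-\gamma G\big]dt .$$
Note that $\omega_k>0$ on $(0,a]$ and on $[B,\infty)$.

**Step 1: the first inequality reduces to $x=B$.** On $[a,B]$ the function $(1+\lambda t)H(t)$ is decreasing, and it exceeds $1.13$ at $t=1.391$. Hence $(1-H(t))/t$ is nondecreasing on $(0,B)$.

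Since $(1-G(t))/t$ is decreasing there, the integrand of $I_0$ changes sign at most once on $(0,B)$, from positive to negative. It is therefore enough to show $I_0(B)>0$.

**Step 2: $I_0(B)>0$.** Let $U=V_H/B$ have distribution function $F$. Write $z=\mu B$, $e_k=e_k(z)$ and
$$d_k=\int_0^1s^{k-1}F(s)\,ds=H(B)f_k(\lambda B)+\frac{1-\mathbb EU^k}k ,$$
with the limiting value at $k=0$. Since $\mathbb EU^k=\gamma(1-ke_k)$, the inequality $I_0(B)>0$ is equivalent to
$$(1/e_k-k)\,d_k<\mathbb EU^k .$$

On each row, $1/e_k-k\le\alpha+\beta k$ with the constants in the next table, for the following reasons.

- In rows 1–3, note that $(k+1)e_k$ is the mean of the decreasing function $(1-e^{-zs})/s$ under the density $(k+1)s^k$. So it decreases in $k$. We take $\alpha$ to be its reciprocal at the right endpoint of the row, rounded up, and $\beta=\alpha-1$.
- In row 4, note that $(1-e^{-z})/e_k-k$ is the mean of the decreasing function $zs/(e^{zs}-1)$ under the density proportional to $s^{k-1}(1-e^{-zs})$. So it decreases in $k$, which gives $1/e_k\le1/e_1+(k-1)/(1-e^{-z})$.

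It remains to show that $T(k)=\mathbb EU^k-(\alpha+\beta k)d_k$ is positive. Integration by parts gives
$$T(k)=\mathbb E[U^k;U\ge1]+\int_{a/B}^1s^k\Big[(1+\beta)F'(s)-\alpha\frac{F(s)}s\Big]ds-\beta F(1).$$
The bracket is nonnegative, by Step 1 and because $\alpha\le1+\beta$. So $T$ is convex on the real line.

| Row | $\alpha$ | $\beta$ | Values of $T$ |
|---|---|---|---|
| 1 | 4.254 | 3.254 | $T(0.6)=0.0068$, $\ T(2)=-0.286$ |
| 2 | 3.586 | 2.586 | $T(1)=0.0036$, $\ T(2)=-0.127$ |
| 3 | 3.06 | 2.06 | $T(1.5)=0.0066$, $\ T(2)=-0.025$ |
| 4 | 2.401 | 1.784 | $T(2)=0.0221$, $\ T(2.1)=0.0196$, $\ T(2.5)=0.0312$ |

In rows 1–3, convexity makes $T$ positive to the left of the first listed point. In row 4, extending the two chords shows that $T>0.008$ everywhere. This proves the first inequality in (3).

For $k>0$ we also obtain $\gamma=\mathbb EU^k+\gamma ke_k>\mathbb EU^k+kd_k\ge1$.

**Step 3: a lower bound for the second inequality.** By the sign of $\omega_k$, it is enough to consider $x\in[a,B]$. In rows 2–4 we have $\gamma>1$ and $H\le G$ on $[0.95,B]$, so $I_1$ is increasing there. In those rows it is enough to consider $x\in[a,0.95]$.

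The inequality $I_1(x)>0$ is equivalent to
$$\frac{M_k(V_H\wedge x)}{M_k(V_H)}<\frac{M_k(V_G\wedge x)}{M_k(V_G)}.$$
Put $\psi(k)=\ln M_k(V_H)$ and $\Xi_k(x)=\ln x-\ln M_k(V_H\wedge x)\ge0$. By (4), we must show that
$$\Delta:=\psi(k)-\ln B+\int_{\mu x}^{\mu B}n_k(z)\,dz+\Xi_k(x)>0. \tag{11}$$
For $k\ge3$ this follows from $\psi(3)=0.3688>\ln B$. Assume from now on that $k\le3$. We bound the terms using these constants.

| Row | $\psi_0$ | $\psi_1$ | $j$ |
|---|---|---|---|
| 1 | 0.1856 | 0.0466 | 1 |
| 2 | 0.1936 | 0.036 | 1 |
| 3 | 0.207 | 0.03 | 3 |
| 4 | 0.236 | 0.02 | 3 |

First, $\Xi_k\ge\Xi_j$, because $k\le j$.

Second, $\psi(k)\ge\psi_0+\psi_1k$ on each row. Indeed, $\psi$ is nondecreasing, it is convex on $(-1,2]$ by Lemma 9, and
$$\psi(0)=0.18565,\qquad \psi'(0)=\tfrac12\operatorname{Var}(\ln V_H)=0.04663,$$
$$\psi(0.6)=0.21531,\quad\psi(1)=0.23701,\quad\psi(1.5)=0.26639,\quad\psi(2)=0.29824 .$$
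Row 1 uses the tangent at 0. The other rows use the value at their left endpoint and $\psi'\ge\psi'(0)$ on $[0,2]$. On $[2,3]$ we use $\psi\ge\psi(2)$.

Third, for $0\le z\le\mu B$ and $n=n_k(z)$, Lemma 8 gives
$$k+1\ \ge\ \frac1n-\frac{zn}{1+(1-\mu B)n}\ \ge\ \frac1n-z\,(0.2+0.38n). \tag{12}$$
In row 1 the last inequality holds for all $n>0$, because $1-\mu B>0.746$ and $(0.2+0.38n)(1+0.746n)-n$ has negative discriminant. In rows 2, 3 and 4 we have $n\le5/8$, $1/2$ and $2/5$, respectively. On these ranges $n/(1+(1-\mu B)n)-0.38n$ is increasing, and it is below $0.2$ at the endpoint.

Let $\bar n$ be the average of $n_k$ over $[\mu x,\mu B]$, and let $\bar z=\mu(B+x)/2$. Average (12) over that interval. Jensen's inequality and Chebyshev's integral inequality, which applies because $n_k$ is decreasing, give
$$k+1\ge1/\bar n-\bar z(0.2+0.38\bar n).$$

Substitute the three bounds into (11) and apply the arithmetic–geometric mean inequality to the terms in $\bar n$ and $1/\bar n$. For $x\le1.25$ we obtain $\Delta\ge W(x)+\Xi_j(x)$, where
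$$W(x)=\psi_0-\ln B-\psi_1(1+0.2\bar z)+2\sqrt{\psi_1\big(\mu(B-x)-0.38\,\psi_1\bar z\big)} .$$
The expression under the root is positive and affine in $x$ on this range, so $W$ is concave. The bound no longer involves $k$.

**Step 4: the range $a\le x\le0.95$.** Put $w=x^jH(x)/\mathbb E(V_H\wedge x)^j$, which lies in $[H(x),1]$. Differentiation gives
$$x\,\Xi_j'=1-w,\qquad x^2\,\Xi_j''=\lambda xw-(1-w)(1+jw). \tag{13}$$
On this range $w>0.736$ and $\lambda xH(x)>1.529$, so $\Xi_j''>0.68$. Also $W''(x)\ge W''(0.95)>-0.26$ in every row.

Thus $(W+\Xi_j)''>0.4$. If $W+\Xi_j$ has value $v$ and slope $v'$ at a point $x_0$ of the range, its minimum on the range is at least $v-(v')^2/0.8$. This is positive in every row:

| Row | $x_0$ | $v$ | $v'$ |
|---|---|---|---|
| 1 | 0.88 | 0.00034 | 0.003 |
| 2 | 0.87 | 0.00143 | −0.003 |
| 3 | 0.87 | 0.00219 | −0.006 |
| 4 | 0.87 | 0.00322 | 0.016 |

**Step 5: row 1 with $x\ge0.95$.** On $[a,1.25]$ we have $\lambda xH(x)>1$, so $\Xi_1$ is convex by (13). Its tangent at 1 gives $\Xi_1(x)\ge0.035+0.316(x-1)$ on $[0.95,1.25]$.

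At the endpoints this line equals $0.0192$ and $0.114$, while $W$ equals $-0.0167$ and $-0.0944$. The sum is concave, so it is positive on the whole interval.

For $x\ge1.25$, drop the integral in (11). Since $k>-1$ and $\Xi_1$ is increasing,
$$\Delta\ge\psi_0-\psi_1-\ln B+\Xi_1(1.25)=0.0102>0 .$$
This proves the second inequality in (3). ∎

## Appendix B. Auxiliary proofs

**Lemma 8.** For $k>-1$, the function $n_k(z)$ is decreasing in $z\ge0$ and at most $1/(k+1)$. For $0\le z<1$ and $n=n_k(z)$,
$$\frac1n\le k+1+\frac{zn}{1+(1-z)n}.$$

*Proof.* Let $\vartheta_k$ be the mean of $1-s$ under the density on $[0,1]$ proportional to $s^ke^{-zs}$. It is positive, increasing in $z$ and decreasing in $k$. Integration by parts gives
$$1/n_k=k+1+z\vartheta_k,\qquad 1-\vartheta_k=(k+1)\,n_{k+1}.$$
The first identity proves the first two claims. Combining the identities,
$$\vartheta_k=\frac{1+z\vartheta_{k+1}}{k+2+z\vartheta_{k+1}}\le\frac{1+z\vartheta_k}{k+2+z\vartheta_k}=\frac{1+z\vartheta_k}{1+1/n}.$$
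Hence $\vartheta_k\le n/(1+(1-z)n)$, which proves the last claim. ∎

**Lemma 9.** For $a=0.81$ and $\lambda=2.186$, the function $\psi(k)=\ln M_k(V_H)$ is convex on $(-1,2]$.

*Proof.* Let $K(k)=\ln\mathbb EV_H^k$. Since $\psi(k)=\int_0^1K'(sk)\,ds$, it is enough to show $K'''\ge0$ on $(-1,2]$.

The number $K'''(k)$ is the third central moment of the density $p(y)\propto\exp((k+1)y-\lambda e^y)$ on $y\ge\ln a$. The mean of this density is $\bar y=K'(k)$.

Suppose that $\lambda e^{\bar y}\ge k+1$, and put $x_0=\bar y-\ln a$. For $0<x\le x_0$,
$$\ln\frac{p(\bar y+x)}{p(\bar y-x)}=2(k+1)x-2\lambda e^{\bar y}\sinh x\le0 .$$
For $x>x_0$ we have $p(\bar y-x)=0$. The first central moment vanishes, so
$$K'''(k)=\int_0^\infty x\,(x^2-x_0^2)\,\big[p(\bar y+x)-p(\bar y-x)\big]\,dx\ge0 .$$

It remains to check that $\lambda e^{\bar y}\ge k+1$.

- For $k\le0$ it holds because $\lambda a>1$.
- For $0\le k\le1.6$ it holds because $K'$ is increasing and $\lambda e^{K'(0)}>2.63$.
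- The previous case gives $K'(1.6)\ge K'(0)+1.6K''(0)>0.334$. Since $\lambda e^{0.334}>3$, it also holds for $1.6\le k\le2$. ∎
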